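# A short proof of asymptotic normality for the kernel estimate of sliced inverse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Fang (1996) stated a central limit theorem for a kernel estimate of the sliced inverse regression matrix $\mathrm{Cov}(\mathbb E(\mathbf Z|Y))$. Their conditions concern smoothness, fourth moments, a fourth-order kernel, the rates of the bandwidth and truncation level, and the tails. We prove asymptotic normality of the same estimate under the same conditions, using one pointwise inequality and two second-moment computations. No uniform convergence or empirical process theory is needed. The limiting covariance printed by Zhu and Fang is too small except in a degenerate case, and the theorem is proved here with the correct covariance.

## 1. Introduction

A regression on many variables is hard to display and hard to fit nonparametrically. A common remedy is to replace the variables by a few linear combinations, as in the model

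$$Y=F(\boldsymbol\beta_1^{\mathsf T}\mathbf Z,\dots,\boldsymbol\beta_k^{\mathsf T}\mathbf Z,\varepsilon),\tag{1.1}$$

with $F$ unknown and $\varepsilon$ independent of $\mathbf Z$. Sliced inverse regression [Li (1991), Duan and Li (1991)] looks for the span of the $\boldsymbol\beta$'s among the eigenvectors of $\boldsymbol\Lambda_1=\mathrm{Cov}(\mathbb E(\mathbf Z|Y))$ relative to $\mathrm{Cov}(\mathbf Z)$. The statistical difficulty lies in estimating $\boldsymbol\Lambda_1$, a problem which makes sense with or without (1.1).

Hsing and Carroll (1992) treated the estimate based on slices of two points. Zhu and Fang (1996) replaced slicing by kernel smoothing with a truncated denominator. Their approach was carried over to functional data by Ferré and Yao (2005), to sliced average variance estimation by Zhu and Zhu (2007) and Nkou (2024), and to wavelets by Nkou and Nkiet (2020). Loubes, Marteau and Solís (2013) bounded the mean squared error of a leave-one-out version when the density of $Y$ is bounded away from zero. Doksum and Samarov (1995) had earlier studied kernel estimates of a weighted form of the scalar functional.

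The proof of Zhu and Fang rests on uniform convergence rates for the kernel estimates, one of them drawn from an empirical process inequality. Such rates are still used by Loubes, Marteau and Solís (2013) and Nkou (2024). The proof then bounds four remainders, invokes $U$-statistic approximations, and finds the centering by splitting the truncated density estimate into five parts.

In this paper we avoid the uniform rates, and the separate work on remainders and centering, by means of Lemma 3.1. This is a deterministic bound on the linearization error which holds at every point, however poor the density estimate is there. It is therefore enough to take an expectation at a single sample point. The general plan of linearizing and then projecting is classical [Hoeffding (1948), Härdle and Stoker (1989), Powell, Stock and Stoker (1989), Newey and McFadden (1994), Section 8]. Lemma 3.3 is that projection argument, proved here in full.

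One correction is unavoidable. **As printed, Theorem 2.1 of Zhu and Fang is false**, because a factor 2 is lost in a $U$-statistic projection. We keep their estimate and their hypotheses and change only the formula for the covariance. Remark 2.1 gives a counterexample to the printed formula and determines exactly when it is right. The correct formula is not new. It is the covariance of the efficient influence function found in Doksum and Samarov (1995), Da Veiga, Loubes and Solís (2011) and Klein, Lagnoux, Nguyen and Rochet (2024).

Section 2 contains the statements, Section 3 the lemmas, and Sections 4 and 5 the proofs of the theorems.

## 2. Main results

Let $(\mathbf Z_j,Y_j)$, $j=1,\dots,n$, be independent copies of $(\mathbf Z,Y)\in\mathbb R^d\times\mathbb R$, where $\mathbb E\mathbf Z=\mathbf 0$ and $Y$ has density $f$. Put $\mathbf R(y)=\mathbb E(\mathbf Z|Y=y)$ and $\mathbf g=\mathbf Rf$, with components $R_i$ and $g_i$. Given a kernel $K$, a bandwidth $h$ and a truncation level $b$, write $K_h(u)=K(u/h)/h$ and

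$$\hat f(y)=\frac1n\sum_{k=1}^nK_h(y-Y_k),\qquad \hat{\mathbf g}(y)=\frac1n\sum_{k=1}^n\mathbf Z_kK_h(y-Y_k),\qquad \hat{\mathbf R}_b=\frac{\hat{\mathbf g}}{\max(\hat f,b)}.$$

The estimate of $\boldsymbol\Lambda_1=\mathbb E[\mathbf R(Y)\mathbf R(Y)^{\mathsf T}]$ is

$$\boldsymbol\Lambda_{1n}=\frac1n\sum_{j=1}^n\hat{\mathbf R}_b(Y_j)\hat{\mathbf R}_b(Y_j)^{\mathsf T}.$$

Define

$$\mathbf V(\mathbf Z,Y)=\mathbf Z\mathbf R(Y)^{\mathsf T}+\mathbf R(Y)\mathbf Z^{\mathsf T}-\mathbf R(Y)\mathbf R(Y)^{\mathsf T}.$$

We write Vech for the vector of entries on and below the diagonal, $\|\cdot\|$ for the operator norm, and $\Rightarrow$ for convergence in distribution.

**Theorem 2.1.** *Assume conditions 1 to 6 of Remark 2.2. Then*

$$\mathbb E\Big\|\boldsymbol\Lambda_{1n}-\frac1n\sum_{j=1}^n\mathbf V(\mathbf Z_j,Y_j)\Big\|=o(n^{-1/2}).\tag{2.1}$$

*Consequently*

$$\sqrt n\,(\boldsymbol\Lambda_{1n}-\boldsymbol\Lambda_1)\Rightarrow\mathbf H,\tag{2.2}$$

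*where $\mathbf H$ is symmetric and $\mathrm{Vech}(\mathbf H)$ is normal with mean zero and covariance $\mathrm{Cov}(\mathrm{Vech}\,\mathbf V(\mathbf Z,Y))$.*

The limit depends on none of $K$, $h$ and $b$.

Next let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\boldsymbol\Lambda_1$, with orthonormal eigenvectors $\mathbf v_1,\dots,\mathbf v_d$. Let $\hat\lambda_i$ and $\hat{\mathbf v}_i$ be those of $\boldsymbol\Lambda_{1n}$, with signs chosen so that $\mathbf v_i^{\mathsf T}\hat{\mathbf v}_i\ge0$. The following is the second theorem of Zhu and Fang, with misprints in its indices corrected.

**Theorem 2.2.** *Assume conditions 1 to 6, and let $\lambda_i$ be a simple eigenvalue. With $\mathbf D_n=\boldsymbol\Lambda_{1n}-\boldsymbol\Lambda_1$,*

$$\hat\lambda_i-\lambda_i=\mathbf v_i^{\mathsf T}\mathbf D_n\mathbf v_i+O_p(\|\mathbf D_n\|^2),\qquad \hat{\mathbf v}_i-\mathbf v_i=\sum_{l\ne i}\frac{\mathbf v_l^{\mathsf T}\mathbf D_n\mathbf v_i}{\lambda_i-\lambda_l}\,\mathbf v_l+O_p(\|\mathbf D_n\|^2).\tag{2.3}$$

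*After multiplication by $\sqrt n$, the two differences converge jointly in distribution to their leading terms with $\mathbf H$ in place of $\mathbf D_n$.*

**Remark 2.1.** Zhu and Fang state (2.2) with $\mathbf V_0=\frac12(\mathbf Z\mathbf R^{\mathsf T}+\mathbf R\mathbf Z^{\mathsf T})$ in place of $\mathbf V$. The difference arises in their (4.9) and (4.13), which omit the factor 2 in the projection of a $U$-statistic of order two.

To compare the formulas, put $\mathbf e=\mathbf Z-\mathbf R(Y)$ and $\mathbf S=\mathbf e\mathbf R^{\mathsf T}+\mathbf R\mathbf e^{\mathsf T}$. Then $\mathbf V=\mathbf R\mathbf R^{\mathsf T}+\mathbf S$, $\mathbf V_0=\mathbf R\mathbf R^{\mathsf T}+\frac12\mathbf S$ and $\mathbb E(\mathbf S|Y)=\mathbf 0$. Hence

$$\mathrm{Cov}(\mathrm{Vech}\,\mathbf V)-\mathrm{Cov}(\mathrm{Vech}\,\mathbf V_0)=\tfrac34\,\mathrm{Cov}(\mathrm{Vech}\,\mathbf S).$$

The printed formula is thus correct if and only if $\mathbf S=\mathbf 0$ almost surely, that is, $|\mathbf e|\,|\mathbf R(Y)|=0$ almost surely.

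For a counterexample, take $d=1$ and $Z=R(Y)+e$, with $Y$ and $e$ independent standard normal and $R$ a nonzero, odd, smooth function of compact support. Take $K(u)=\frac{15}{32}(3-10u^2+7u^4)$ on $[-1,1]$, $h=n^{-1/6}$ and $b=n^{-1/20}$. All six conditions hold. The limiting variance is $\mathrm{Var}(R^2)+4\mathbb ER^2$, whereas the printed value is $\mathrm{Var}(R^2)+\mathbb ER^2$.

**Remark 2.2.** The conditions are those of Zhu and Fang. In the first two, $c$ and $u_0$ are positive constants, and the inequalities hold for all $y$ and all $|u|\le u_0$.

1. Each $w\in\{f,g_1,\dots,g_d\}$ has three derivatives, and $|w'''(y+u)-w'''(y)|\le c|u|$.
2. $|(R_iR_l)(y+u)-(R_iR_l)(y)|\le c|u|$ for all $i,l$.
3. $\mathbb E|\mathbf Z|^4<\infty$.
4. $K$ is continuous and even, has support $[-1,1]$ and integral 1, and its moments of orders 1, 2 and 3 vanish.
5. $h\asymp n^{-c_1}$ and $b\asymp n^{-c_2}$, where $c_2>0$ and $1/8+c_2/4<c_1<1/4-c_2$.
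6. $\mathbb E[R_i(Y)R_l(Y)I(f(Y)\le b)]=o(n^{-1/2})$ for all $i,l$.

The two inequalities for $c_1$ say precisely that

$$\frac{h^4}{b}=o(n^{-1/2}),\qquad \frac1{nh^2b^2}=o(n^{-1/2}).\tag{2.4}$$

## 3. Some lemmas

We work with one linear combination of the coordinates. Fix $\mathbf t\in\mathbb R^d$ and set

$$X=\mathbf t^{\mathsf T}\mathbf Z,\qquad r=\mathbf t^{\mathsf T}\mathbf R,\qquad g=rf,\qquad \hat g=\mathbf t^{\mathsf T}\hat{\mathbf g},\qquad \hat r=\hat g/\max(\hat f,b).$$

Let $q=1/f$ where $f>2b$, and $q=0$ elsewhere, so that $0\le q\le1/(2b)$.

The symbol $P_n$ denotes the average over the $n$ observations, and $P$ the expectation over $(\mathbf Z,Y)$. Conditions 1 to 5 are in force, $n$ is large, and $C$ is a constant, not always the same, that depends on neither $n$ nor $y$.

**Lemma 3.1.** *Let $\Delta=(|\hat g-g|+|r|\,|\hat f-f|)/b$. At every point $y$,*

$$\big|\hat r^2-r^2-2qr(\hat g-r\hat f)\big|\le6\Delta^2+3r^2I(f\le2b).\tag{3.1}$$

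**Proof.** Denote the left side by $L$. Since $g=rf$, we have $|\hat g-r\hat f|\le b\Delta$.

Suppose first that $f>2b$ and $\hat f\ge b$. Then $\hat g-r\hat f=(\hat r-r)\hat f$, so $|\hat r-r|\le\Delta$ and

$$L=\Big|(\hat r-r)^2+2(\hat r-r)\frac{r(f-\hat f)}{f}\Big|\le2\Delta^2.$$

For the remaining cases, the inequality $f\le\max(\hat f,b)+|\hat f-f|$ gives

$$|\hat g|\le|r|f+|\hat g-g|\le|r|\max(\hat f,b)+b\Delta.$$

Thus $|\hat r|\le|r|+\Delta$, and

$$L\le(|r|+\Delta)^2+|r|\Delta\le3r^2+3\Delta^2.$$

This proves (3.1) if $f\le2b$. If instead $f>2b$ and $\hat f<b$, then $|\hat f-f|>b$. Hence $|r|\le\Delta$ and $L\le6\Delta^2$. $\square$

The next two lemmas treat $\hat g$ and $\hat f$ together. Let $(W,\phi)$ be any of the pairs

$$(X,1),\qquad(1,r),\qquad(X,r),\qquad(1,r^2).$$

Put $(w,\hat w)=(g,\hat g)$ if $W=X$, and $(w,\hat w)=(f,\hat f)$ if $W=1$. Since $\mathbb Er(Y)^4\le\mathbb EX^4<\infty$, each pair satisfies

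$$\mathbb E\big[(1+W^2)(1+\phi(Y)^2)\big]<\infty.\tag{3.2}$$

Separate the random error from the bias by writing

$$\hat w-w=\frac1n\sum_{k=1}^n\xi_k+B,\qquad \xi_k(y)=W_kK_h(y-Y_k)-\mathbb E[WK_h(y-Y)],\tag{3.3}$$

where $B(y)=\int K(u)w(y-hu)\,du-w(y)$. By condition 1, $w(y-hu)$ is within $Ch^4$ of its cubic Taylor polynomial about $y$ for $|u|\le1$. By condition 4, $K$ integrates that polynomial to $w(y)$. Also $|\xi_k(y)|\le C(1+|W_k|)/h$ for all $y$. In view of (3.2), we obtain

$$|B|\le Ch^4,\qquad \mathbb E\big[\phi(Y_j)^2\xi_k(Y_j)^2\big]\le Ch^{-2}\quad\text{for all }j,k,\text{ equal or not}.\tag{3.4}$$

**Lemma 3.2.** $\mathbb E\big[\phi(Y_1)^2\{\hat w(Y_1)-w(Y_1)\}^2\big]\le C\{h^8+(nh^2)^{-1}\}$.

**Proof.** The variables $\phi(Y_1)\xi_k(Y_1)$, $1\le k\le n$, are orthogonal. Indeed, of two distinct indices at least one differs from 1, and integrating out that observation makes the product vanish. Now apply (3.3) and (3.4). $\square$

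**Lemma 3.3.** $\mathbb E\big|P_n[q\phi(\hat w-w)]-(P_n-P)(W\phi)\big|=o(n^{-1/2})$.

**Proof.** Put $\zeta_k=\int q\phi\,\xi_kf\,dy$ and $\eta_{jk}=(q\phi\,\xi_k)(Y_j)-\zeta_k$. By (3.3),

$$P_n[q\phi(\hat w-w)]=P_n(q\phi B)+\frac1{n^2}\sum_{j,k}\eta_{jk}+\frac1n\sum_k\zeta_k.$$

The first term has $L^1$ norm at most $Ch^4/b$, which is $o(n^{-1/2})$ by (2.4).

For $j\ne k$, integrating $\eta_{jk}$ over either of its two observations gives zero. Hence $\mathbb E\eta_{jk}\eta_{lm}=0$ whenever some value occurs exactly once among $j,k,l,m$. At most $3n^2$ quadruples remain. By (3.4) and Jensen's inequality, $\mathbb E\eta_{jk}^2\le C(hb)^{-2}$ for all $j,k$. The second term therefore has $L^2$ norm at most $C/(nhb)$, which is again $o(n^{-1/2})$ by (2.4).

A change of variable shows that the third term equals $(P_n-P)(W\phi_n)$, where

$$\phi_n(y)=\int K(u)\,\phi(y+hu)\,I\big(f(y+hu)>2b\big)\,du.$$

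If $f(y)>0$, then $f$ and $\phi$ are continuous at $y$, because $r=g/f$ near $y$. So $\phi_n(y)\to\phi(y)$. Condition 2 gives $r(y+hu)^2\le r(y)^2+C$ for $|u|\le1$, whence $|\phi_n|\le C(1+|\phi|)$. By (3.2) and dominated convergence,

$$n\,\mathbb E\big[(P_n-P)(W\phi_n-W\phi)\big]^2\le P\big[W^2(\phi_n-\phi)^2\big]\to0.\qquad\square$$

## 4. Proof of Theorem 2.1

*Step 1. Linearization.* Average (3.1) over $Y_1,\dots,Y_n$ and take expectations. The $n$ summands have the same distribution, so

$$\mathbb E\big|P_n\hat r^2-P_nr^2-2P_n[qr(\hat g-r\hat f)]\big|\le6\,\mathbb E\Delta(Y_1)^2+3P[r^2I(f\le2b)].\tag{4.1}$$

Lemma 3.2 for the pairs $(X,1)$ and $(1,r)$, together with (2.4), gives

$$\mathbb E\Delta(Y_1)^2\le C\{h^8b^{-2}+(nh^2b^2)^{-1}\}=o(n^{-1/2}).$$

For the last term in (4.1), write $b=b_n\asymp n^{-c_2}$. For a large enough fixed $N$ and $m=\lfloor n/N\rfloor$, we eventually have $2b_n\le b_m$. Condition 6 at sample size $m$ then shows that this term is $o(m^{-1/2})=o(n^{-1/2})$.

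*Step 2. The linear terms.* We have

$$qr(\hat g-r\hat f)=qr(\hat g-g)-qr^2(\hat f-f).$$

Apply Lemma 3.3 to the pairs $(X,r)$ and $(1,r^2)$. Up to an error of $L^1$ norm $o(n^{-1/2})$, Step 1 shows that $P_n\hat r^2$ equals

$$P_nr^2+2(P_n-P)(Xr)-2(P_n-P)r^2=P_n(2Xr-r^2),$$

where we used $P(Xr)=Pr^2$.

*Step 3. Return to matrices.* Since $P_n\hat r^2=\mathbf t^{\mathsf T}\boldsymbol\Lambda_{1n}\mathbf t$ and $2Xr-r^2=\mathbf t^{\mathsf T}\mathbf V\mathbf t$, we have proved that

$$\mathbb E\big|\mathbf t^{\mathsf T}(\boldsymbol\Lambda_{1n}-P_n\mathbf V)\mathbf t\big|=o(n^{-1/2})\quad\text{for each }\mathbf t.$$

The matrix is symmetric, so taking for $\mathbf t$ the coordinate vectors and their pairwise sums gives (2.1). Finally, $\mathbf V$ has mean $\boldsymbol\Lambda_1$ and is square integrable by condition 3. The central limit theorem for independent, identically distributed vectors gives (2.2). $\square$

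**Remark 4.1.** The same proof shows that condition 2 can be dropped, and that the range in condition 5 can be widened to $1/8+c_2/4<c_1<1/2-2c_2$.

To see this, let $w$ be $f$ or $g$. It is integrable, and on $[y-u_0,y+u_0]$ it is within $C$ of its cubic Taylor polynomial about $y$. That polynomial therefore has $L^1$ norm at most $C$ on this interval. All norms on cubic polynomials are equivalent, so $w$ and $w'$ are bounded.

Step 1 uses Lemma 3.2 only when $W=1$ or $\phi=1$. For such pairs and $j\ne k$, the expectation in (3.4) is at most

$$\mathbb E\big[\phi(Y_j)^2W_k^2K_h(Y_j-Y_k)^2\big]\le C\sup f\int K_h^2\le C/h.$$

Hence $\mathbb E\Delta(Y_1)^2\le Cb^{-2}\{h^8+(nh)^{-1}+(nh)^{-2}\}$. In the wider range this is still $o(n^{-1/2})$, as are the bounds $h^4/b$ and $1/(nhb)$ in Lemma 3.3.

Condition 2 served only to dominate $\phi_n$. If $|v|\le h$ and $f(y+v)>2b$, then

$$|r(y+v)-r(y)|=\frac{|g(y+v)-g(y)-r(y)\{f(y+v)-f(y)\}|}{f(y+v)}\le C(1+|r(y)|)\frac hb.$$

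The wider range forces $c_2<1/6$, and so $c_1>c_2$. Thus $h/b\to0$, and $|\phi_n|\le C(1+|\phi|)$ as before.

## 5. Proof of Theorem 2.2

This is the usual first-order perturbation argument. Put $\delta=\|\mathbf D_n\|$, which is $O_p(n^{-1/2})$ by Theorem 2.1. We may work on the event that $\delta$ is less than half the distance from $\lambda_i$ to the other eigenvalues. Weyl's inequality gives $|\hat\lambda_i-\lambda_i|\le\delta$, and the eigenvector equations give

$$(\hat\lambda_i-\lambda_l)\,\mathbf v_l^{\mathsf T}\hat{\mathbf v}_i=\mathbf v_l^{\mathsf T}\mathbf D_n\hat{\mathbf v}_i,\qquad l=1,\dots,d.\tag{5.1}$$

For $l\ne i$ it follows that $\mathbf v_l^{\mathsf T}\hat{\mathbf v}_i=O(\delta)$. As $\hat{\mathbf v}_i$ is a unit vector with $\mathbf v_i^{\mathsf T}\hat{\mathbf v}_i\ge0$, we get $\mathbf v_i^{\mathsf T}\hat{\mathbf v}_i=1+O(\delta^2)$ and $\hat{\mathbf v}_i=\mathbf v_i+O(\delta)$.

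Substituting these estimates in (5.1) yields the first expansion in (2.3) from $l=i$, and the second from the indices $l\ne i$. The limits follow from (2.2) and Slutsky's theorem. $\square$
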